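# Limits of Bias Correction in Subsampled Optimization: Minimax Rates for the Mean Squared Error and the Solution

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Subsampled optimization approximates the minimizer of a large finite sum in $\mathbb R^d$ from $n$ sampled terms. For losses with Lipschitz Hessians, Zhu and Jiang (2018) proved that the approximate solution has bias $O(n^{-1})$, and that its mean squared error (MSE) can be estimated with bias $O(n^{-3/2})$. We determine, up to constants, how far any estimator can improve these results when $d\le n$. The least worst-case bias of a nonnegative estimator of the scalar MSE has order $n^{-2}\min\{1,d/\log n\}$. For the solution the order is $n^{-1}\min\{1,d/\log n\}$. For positive semidefinite estimators of the MSE matrix it is $n^{-2}$ in every dimension $d\ge2$. The lower bounds allow adaptive sampling and a known loss. The matching estimators need only fourth moments.

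## 1 Introduction

When a dataset is too large to optimize over, one can minimize a weighted risk on a random subsample. Zhu and Jiang (2018) analyzed this method with the dataset held fixed. They showed that the subsampled solution is approximately unbiased, and gave an approximately unbiased sandwich estimator of its MSE.

For very smooth problems, each round of jackknife or bootstrap correction removes a further power of $n$ from a bias. We show that no method does this under Zhu and Jiang's assumptions. The exact limits are as follows.

| Target | Estimators allowed | Zhu–Jiang bound | Least worst-case bias |
|---|---|---|---|
| Exact solution | in the parameter space | $n^{-1}$ | $n^{-1}\min\{1,d/\log n\}$ |
| Scalar MSE | nonnegative | $n^{-3/2}$ | $n^{-2}\min\{1,d/\log n\}$ |
| MSE matrix, $d\ge2$ | positive semidefinite | $n^{-3/2}$ | $n^{-2}$ |

For $d\ge\log n$ the uncorrected estimators are therefore rate-optimal. In lower dimension we construct corrections that gain the factor $d/\log n$. This gain is impossible for the MSE matrix if the estimate must be positive semidefinite, as it must be to define a confidence ellipsoid.

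**Related work.** Zhang, Duchi and Wainwright (2013) obtained bias $O(n^{-1})$ under Lipschitz Hessians, and reduced it to $O(n^{-3/2})$ by resampling under Lipschitz third derivatives. Theorem 1 shows that no correction achieves this without extra smoothness. The lower bounds of Shamir, Srebro and Zhang (2014) concern particular averaging schemes. Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023) give general bias–variance obstructions. Koltchinskii and Zhilova (2018) give dimension-dependent lower bounds for smooth functionals of a Gaussian mean, but for the risk rather than the bias. We know of no published minimax bias rate for the MSE of an optimizer.

Several of our tools have earlier sources. Logarithmic gains from polynomial approximation appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); Jiao, Han and Weissman (2017) relate such approximation to resampling. Dimension counting with signed bumps is classical (Lorentz, 1966). Bias reduction by Gaussian deconvolution goes back to Kolmogorov; see Stefanski and Carroll (1990) and Zhou and Li (2019). The order $n^{-2}$ is familiar for jackknife variance estimators of smooth statistics (Efron and Stein, 1981), and Gottlieb (2003) compares the jackknife with its sandwich form under low smoothness. Pukelsheim (1981) studies the conflict between nonnegativity and unbiasedness for variance components.

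**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_*$ the nuclear norm. Positive constants $c,C$, including those in $O(\cdot)$, depend only on the number $K$ below, and never on $d$, $n$ or $N$. Proofs are in the appendices.

## 2 Problem set-up and assumptions

### 2.1 Background

For data $x_1,\dots,x_N$, let $F_U(\theta)=N^{-1}\sum_i f(\theta;x_i)$, and let $\theta_N$ minimize $F_U$ over $\Theta\subset\mathbb R^d$. We use Zhu and Jiang's assumptions, with their constants collected in one number $K\ge4$.

**Assumption A (Parameters):** $\Theta$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ about $\theta_N$.

**Assumption B (Convexity):** Each $f(\cdot;x)$ is convex and twice differentiable, and $\nabla^2F_U\succeq I/K$ on $\Theta$.

**Assumption C (Smoothness):** $\nabla f(\cdot;x)$ and $\nabla^2f(\cdot;x)$ are $L(x)$-Lipschitz on $\Theta$, the latter in spectral norm.

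### 2.2 Subsampled optimization

Draw $i_1,\dots,i_n$ independently with positive probabilities $\pi_i$, and put
$$F_S(\theta)=\frac1n\sum_{j=1}^n\frac{f(\theta;x_{i_j})}{N\pi_{i_j}}.$$
Let $\hat\theta_n$ be its minimizer of least norm over $\Theta$. Define
$$\mathrm{MSE}=E(\hat\theta_n-\theta_N)(\hat\theta_n-\theta_N)^\top,\qquad v=\operatorname{tr}\mathrm{MSE}.$$

**Assumption D (Sampling-based moments):** $N^{-4}\sum_i\pi_i^{-3}\{L(x_i)^4+\|\nabla f(\theta_N;x_i)\|^4\}\le K^4$.

Their other moment conditions follow from this one. Let $\mathcal C(d,K)$ be the class of problems, with any $N$, that satisfy A–D.

Write $g_j$ and $H_j$ for the gradient and Hessian of $f(\cdot;x_{i_j})/(N\pi_{i_j})$. Set
$$\hat\Sigma=\nabla^2F_S(\hat\theta_n),\qquad\hat\psi_j=-\hat\Sigma^{-1}g_j(\hat\theta_n),\qquad\hat V=\frac1n\sum_j\hat\psi_j\hat\psi_j^\top.$$
Zhu and Jiang's estimator is $\mathrm{mse}=\hat V/n$. They condition on an event that controls $\hat\Sigma^{-1}$. We instead set $\mathrm{mse}=0$ if $\hat\Sigma$ is singular or $\operatorname{tr}\hat V/n>\operatorname{diam}(\Theta)^2$.

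## 3 Our results

### 3.1 Lower bounds for the solution and the scalar MSE

An *$n$-unit procedure* knows $\Theta$, $f$ and $N$. It reads at most $n$ data points, chosen in any randomized and adaptive way, and returns an output with finite expectation. In the next two theorems, the targets $v$ and $\mathrm{MSE}$ refer to $\hat\theta_n$ under uniform sampling.

**Theorem 1.** *Let $n\ge2$, $d\ge1$, $1\le\Lambda\le\infty$, and*
$$\gamma=\min\Big\{1,\frac{d}{\min\{n,\log(n\Lambda)\}}\Big\}.$$
*There are a loss $f$ and a finite set $\mathcal X$ such that every dataset from $\mathcal X$, sampled uniformly, belongs to $\mathcal C(d,4)$. For all sufficiently large $N$, the following hold with an absolute constant $c>0$.*

*(a) If an $n$-unit procedure $\tilde\theta$ has $E\|\tilde\theta\|\le\Lambda$ on every dataset in $\mathcal X^N$, then $\|E\tilde\theta-\theta_N\|\ge c\gamma/n$ on one of them.*

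*(b) If an $n$-unit procedure $\tilde v$ has $E|\tilde v|\le\Lambda$ on every dataset in $\mathcal X^N$, then $|E\tilde v-v|\ge c\gamma/n^2$ on one of them.*

Thus even a variance that grows polynomially in $n$ does not change the order of these bounds.

### 3.2 Lower bound for the MSE matrix

**Theorem 2.** *Let $d\ge2$. There is a real-analytic loss on a two-point set $\mathcal X$, independent of $n$, whose uniformly sampled datasets all belong to $\mathcal C(d,4)$, with the following property. For $n\ge n_0$ and all sufficiently large $N$, every $n$-unit procedure $\tilde V\succeq0$ has*
$$|E\tilde V_{22}-\mathrm{MSE}_{22}|\ge c/n^2$$
*on some dataset in $\mathcal X^N$. Here $c$ and $n_0$ are absolute.*

### 3.3 Estimators that attain the bounds

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$, vanishes on $[1/2,\infty)$, and has $|\chi'|\le9$. For a risk $F$ with minimizer $\theta$, define its local nonlinearity by
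$$\rho_F(z)=-n\,\chi(\|z\|^2/\sqrt n)\,\nabla^2F(\theta)^{-1}\{\nabla F(\theta+z/\sqrt n)-\nabla F(\theta)-\nabla^2F(\theta)z/\sqrt n\}.$$

Given such a function $\rho$ and a covariance $\Gamma$ on $\mathbb R^d\times\mathbb R^{d\times d}$, let $(Z,B)$ and $(Z',B')$ be independent $N(0,\Gamma)$ variables. Put
$$R_u=BZ+\rho(u+Z)-\rho(u)-\nabla\rho(u)Z,$$
$$R'_u=B'Z+BZ'+\{\nabla\rho(u+Z)-\nabla\rho(u)\}Z'.$$
Define $\Phi(u;\rho,\Gamma)=(\alpha(u),q(u))$, where
$$\alpha(u)=ER_u,\qquad q(u)=E\|R_u\|^2-E\|R'_u\|^2-E\|Z\|^2.\tag{1}$$

The population values $\alpha(0)$ and $q(0)$ turn out to be the two biases that must be removed. A plug-in estimate evaluates them at a point displaced by a Gaussian error. We undo the displacement with a signed kernel.

Fix an even probability density $\kappa_0$ whose characteristic function $\varphi_0$ is smooth and supported in $[-1,1]$. For $d\le\varepsilon_0\log n$, let $s^2=\varepsilon_0\log n/d$. Let $w_1$ have Fourier transform $\varphi_0(\xi/s)e^{\xi^2/2}$, and put $w(z)=\prod_{l=1}^dw_1(z_l)$.

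Let $\hat\Gamma$ be the empirical second-moment matrix of $\hat\zeta_j=(\hat\psi_j,\,I-\hat\Sigma^{-1}H_j(\hat\theta_n))$. Set
$$(\alpha^\sharp,q^\sharp)=\int\Phi(\hat V^{1/2}z;\rho_{F_S},\hat\Gamma)\,w(z)\,dz,$$
with value zero when this is undefined.

Finally, let $\hat\theta_{-j}$ be the solution without draw $j$, let $\Delta_j=\hat\theta_n-\hat\theta_{-j}$, and let $J=\sum_j\Delta_j\Delta_j^\top$. Our estimators are
$$\theta^\sharp=\hat\theta_n-\alpha^\sharp/n,\qquad v^\sharp=\operatorname{tr}J+q^\sharp/n^2,$$
projected onto $\Theta$ and $[0,\operatorname{diam}(\Theta)^2]$ respectively.

**Theorem 3.** *There is an absolute $\varepsilon_0\in(0,1]$ such that the following hold for $n\ge n_0(K)$ and every problem in $\mathcal C(d,K)$.*

*(a) If $d\le n$, then $\|E\hat\theta_n-\theta_N\|\le C/n$, $v\le C/n$, and $\|E\,\mathrm{mse}-\mathrm{MSE}\|_*\le C/n^2$.*

*(b) If $d\le\varepsilon_0\log n$, then*
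$$\|E\theta^\sharp-\theta_N\|\le\frac{Cd}{n\log n},\qquad|Ev^\sharp-v|\le\frac{Cd}{n^2\log n},\qquad E\|\theta^\sharp-\hat\theta_n\|^2\le Cn^{-3/2}.$$

Part (a) supplies the classical orders with constants free of $d$. The main upper bound is part (b). Its last inequality shows that the correction is negligible at the scale $n^{-1/2}$.

## 4 Some consequences

### 4.1 Minimax bias

Consider estimators that are functions of $\Theta,f,N$ and the sampled pairs $(x_{i_j},\pi_{i_j})$.

**Corollary.** *For $n\ge n_0(K)$ and $d\le n$, with suprema over $\mathcal C(d,K)$,*
$$\inf_{\tilde\theta\in\Theta}\sup\|E\tilde\theta-\theta_N\|\asymp\frac1n\min\Big\{1,\frac d{\log n}\Big\},\qquad\inf_{\tilde v\ge0}\sup|E\tilde v-v|\asymp\frac1{n^2}\min\Big\{1,\frac d{\log n}\Big\}.$$
*If $d\ge2$, then also $\inf_{\tilde V\succeq0}\sup\|E\tilde V-\mathrm{MSE}\|_*\asymp n^{-2}$.*

Indeed, in the example behind Theorem 1, $\Theta$ is the centered ball of radius 2, so $v\le16$. A nonnegative estimator with bias at most 1 therefore has $E|\tilde v|\le17$. Apply Theorem 1 with $\Lambda=17$, together with Theorems 2 and 3.

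### 4.2 Averaging repeated subsamples

Average a $\Theta$-valued estimator over $M$ independent subsamples of size $n$. This divides the variance by $M$ and leaves the bias unchanged. Hence some such estimator has squared error $O(1/(Mn))$, uniformly over $\mathcal C(d,K)$, if and only if
$$M=O\big(n\max\{1,(\log n/d)^2\}\big).$$

## 5 Summary and remark

Under Lipschitz Hessians, bias correction can gain exactly the factor $\min\{1,d/\log n\}$, for both the solution and its scalar MSE. For positive semidefinite estimation of the MSE matrix with $d\ge2$, it can gain only a constant.

These are worst-case statements, and the loss in Theorem 1 depends on $n$ and $d$. The lower bounds do not cover procedures that also scan all $N$ gradients, as the pilot version of Hessian-based sampling does. The corrected estimators establish attainability; we make no claim about their performance at practical sample sizes.

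## References

- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* 17.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Gottlieb, A. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.
- Jiao, J., Han, Y. and Weissman, T. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
- Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
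- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Lorentz, G. (1966). *Approximation of Functions.* Holt, Rinehart and Winston.
- Pukelsheim, F. (1981). On the existence of unbiased nonnegative estimates of variance covariance components. *Ann. Statist.* 9.
- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication efficient distributed optimization using an approximate Newton-type method. arXiv:1312.7853.
- Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.
- Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.
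- Zhu, R. and Jiang, J. (2018). Subsampled optimization: statistical guarantees, mean squared error approximation, and sampling method. arXiv:1804.03615.

## Appendix A. Proving Theorem 1

**Losses with a prescribed solution.** Let $h=\nabla\Psi$ be smooth on $\|\mu\|\le3$, and suppose that there
$$\|h(\mu)-\mu\|\le\tfrac12,\qquad\|\nabla h-I\|_2\le\tfrac12,\qquad\nabla h\text{ is }\tfrac14\text{-Lipschitz in }\|\cdot\|_2.\tag{A.1}$$
By contraction, $h^{-1}$ exists on $\|\theta\|\le5/2$. Take $\Theta=\{\|\theta\|\le2\}$ and, for $\|x\|\le1$,
$$f(\theta;x)=\theta^\top h^{-1}(\theta)-\Psi(h^{-1}(\theta))-x^\top\theta.$$
Its gradient is $h^{-1}(\theta)-x$. Its Hessian has eigenvalues in $[2/3,2]$ and is 2-Lipschitz. Data with mean $\mu$ have minimizer $h(\mu)$, of norm at most $3/2$, and the gradients there have norm at most 2. So A–D hold with $K=4$, and $\hat\theta_n=h(\bar X)$, where $\bar X$ is the subsample mean.

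**Reduction to independent draws.** Let $\mathcal X=\{\pm e_1,\dots,\pm e_m\}$ with $m\le d$. For $\mu\in\mathbb R^m$ with $\|\mu\|_\infty\le1/m$, the distribution
$$P_\mu(x)=\frac{1+m\mu^\top x}{2m}$$
has mean $\mu$. Generate the dataset independently from $P_\mu$. Each new point read by a procedure is then a fresh draw. Its output is therefore a randomized function $T$ of $n$ independent draws.

Each target is a continuous function of the empirical distribution of the dataset, and this function does not depend on $N$. As $N\to\infty$, its expectation converges to its value at $P_\mu$, uniformly in $\mu$. Bounds on the bias and on $E\|T\|$ that hold for every dataset survive averaging over datasets. It thus suffices to prove the lower bounds for $T$ under $P_\mu$.

**Choosing the loss.** For a large absolute constant $C_1$, put
$$k=\min\{n,\lceil\log(C_1n^3\Lambda)\rceil\},\quad m=\min\{d,k\},\quad b=\frac{\sqrt{k/n}}{16m},\quad r=\frac1{1360}\sqrt{\frac m{nk}}.$$
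Let $\mathcal A$ be a maximal $2r$-separated subset of $Q=[-b,b]^m$. The balls of radius $2r$ about its points cover $Q$, and the unit ball has volume at most $(5/\sqrt m)^m$. Hence
$$|\mathcal A|\ge\Big(\frac{b\sqrt m}{5r}\Big)^m=\Big(\frac{17k}m\Big)^m>\Big(\frac{6ek}m\Big)^m\ge\binom{m+k+4}m.$$
The last number is the dimension of the polynomials of degree at most $k+4$ in $m$ variables. So there are coefficients $c_a$ with
$$\sum_{a\in\mathcal A}|c_a|=1,\qquad\sum_{a\in\mathcal A}c_ap(a)=0\quad\text{whenever }\deg p\le k+4.\tag{A.2}$$
Choose $\sigma_a\in\{\pm1\}$ with $\sigma_ac_a=|c_a|$. With $\beta(z)=z_1\chi(\|z\|^2)$ on $\mathbb R^d$, define
$$\Psi(\mu)=\frac{\|\mu\|^2}2+\varepsilon\Big\{\frac{\mu_1\|\mu\|^2}2+r^3\sum_a\sigma_a\beta\Big(\frac{\mu-a}r\Big)\Big\}.$$
The bumps have disjoint supports, and the first three derivatives of $\beta$ have operator norms bounded by absolute constants. So (A.1) holds for a small absolute $\varepsilon\in(0,1)$. We can write $h=h_0+\varepsilon u$, where
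$$h_0(\mu)=\mu+\varepsilon\big(\tfrac12\|\mu\|^2e_1+\mu_1\mu\big),\qquad u(a)=\sigma_ar^2e_1,\qquad\|u\|\le10r^2\le\frac1{8n}.$$

Let $\eta=\Lambda4^{-k}$ if $k<n$, and $\eta=0$ if $k=n$. In the second case $E_\mu T$ is itself a polynomial of degree at most $k$. Lemma 1 and (A.2) give, in both cases,
$$\Big\|\sum_ac_aE_aT\Big\|\le\eta\le\frac1{C_1n^3}.\tag{A.3}$$
Since $r^2\ge c/n^2$, the choice of $C_1$ makes $\eta$ as small a multiple of $\varepsilon^2r^2/n$ as we wish.

**Part (a).** By (A.2), $\sum_ac_ah(a)=\varepsilon r^2e_1$. With (A.3), this gives
$$\max_a\|E_aT-h(a)\|\ge\varepsilon r^2-\eta\ge c\gamma/n.$$

**Part (b).** The target is $v(\mu)=E_\mu\|h(\bar X)-h(\mu)\|^2$. Put
$$v_0(\mu)=E_\mu\|h(\bar X)-h_0(\mu)\|^2,\qquad\omega(\mu)=e_1^\top\{E_\mu h(\bar X)-h_0(\mu)\}.$$
For $a\in\mathcal A$,
$$v(a)=v_0(a)-2\varepsilon r^2\sigma_a\omega(a)+\varepsilon^2r^4.$$
The covariance of $\bar X$ has trace $(1-\|a\|^2)/n$, and $\|a\|\le1/16$. Therefore
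$$\omega(a)\ge\varepsilon\Big\{\frac{1-\|a\|^2}{2n}-\frac1{8n}\Big\}\ge\frac\varepsilon{4n}.$$
Expand the square in $v_0$, and apply Lemma 1 to $h(\bar X)$ and $\|h(\bar X)\|^2$. This shows that on $Q$ the function $v_0$ is within $C\eta$ of a polynomial of degree at most $k+4$. By (A.2),
$$\sum_ac_av(a)\le C\eta-\frac{\varepsilon^2r^2}{2n}.$$
With (A.3), we obtain $\max_a|E_aT-v(a)|\ge\varepsilon^2r^2/(4n)\ge c\gamma/n^2$. ∎

## Appendix B. Proving Theorem 2

Use the first two steps of Appendix A with $m=1$ and $\Psi(\mu)=\|\mu\|^2/2+\varepsilon\mu_1^2\mu_2$. Identify the data with signs of mean $\mu\in[-1,1]$. Then
$$\mathrm{MSE}_{22}=\varepsilon^2E_\mu(\bar X^2-\mu^2)^2.$$
Suppose that, along a sequence $n\to\infty$, nonnegative statistics $T_n$ estimate this with bias $o(n^{-2})$ uniformly in $\mu$. Fix $t\in\mathbb R$ and take $\mu=\tanh(t/\sqrt n)$. By the central limit theorem and bounded moments,
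$$\varepsilon^{-2}n^2E_\mu T_n\to E\{(t+Z)^2-t^2\}^2=4t^2+3,\qquad Z\sim N(0,1).$$

Define positive measures $\nu_n(A)=\varepsilon^{-2}n^2E_0[T_n1\{\sqrt n\bar X\in A\}]$. The likelihood ratio of the sample is $e^{t\sqrt n\bar X}/\cosh^n(t/\sqrt n)$. Hence
$$\int e^{tz}\,d\nu_n(z)\to(4t^2+3)e^{t^2/2}\quad\text{for every }t.$$
This gives tightness and uniform integrability of each $e^{tz}$. So a subsequence converges to a positive measure with this Laplace transform.

The same function is the Laplace transform of $(4z^2-1)\phi(z)\,dz$, where $\phi$ is the standard normal density. That measure is negative near zero, which contradicts uniqueness of Laplace transforms. ∎

## Appendix C. Proving Theorem 3

**Truncation.** Put
$$W_j=1+\frac{(1+K)L(x_{i_j})+\|\nabla f(\theta_N;x_{i_j})\|}{N\pi_{i_j}}.$$
On $\Theta$, this bounds $\|g_j\|$, $\|H_j\|_2$ and the Lipschitz constant of $H_j$. Also $EW_j^4\le C$.

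Condition every draw on $W_j\le\tau:=n^{7/8}$. The law of the sample changes by $O(n\tau^{-4})=O(n^{-5/2})$ in total variation. The mean gradient and Hessian change uniformly by $O(\tau^{-3})$, so the minimizer moves by $O(n^{-21/8})$. All statistics in the theorem are bounded. It therefore suffices to work under the conditioned law.

Let $F$ be its mean loss, $\theta_*$ the minimizer of $F$, and $\Sigma=\nabla^2F(\theta_*)$. Assumptions A and B hold with $2K$. From now on, $\mathrm{MSE}$ and $v$ refer to this law and to $\theta_*$. Define the centered variables
$$\psi_j=-\Sigma^{-1}g_j(\theta_*),\qquad M_j=I-\Sigma^{-1}H_j(\theta_*),\qquad\zeta_j=(\psi_j,M_j).$$
Let $V$ and $\Gamma$ be the covariances of $\psi_j$ and $\zeta_j$. Write
$$(Z_n,B_n)=n^{-1/2}\sum_{j\ge1}\zeta_j,\qquad(Z^\circ,B^\circ)=n^{-1/2}\sum_{j\ge2}\zeta_j.$$
Let $\mathcal G$ be the event of Lemma 2. Its complement has probability smaller than every power of $1/n$, so it can be ignored for variables bounded by a power of $n$.

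**An exact identity.** Set
$$t=\sqrt n(\hat\theta_n-\theta_*),\qquad r=\sqrt n(t-Z_n),\qquad r'=\sqrt n(n\Delta_1-\psi_1).$$
The variable $r-r'/\sqrt n$ does not depend on the first draw. By symmetry,
$$EZ_nr^\top=\sqrt n\,E\psi_1r^\top=E\psi_1r'^\top.$$
Expand $\mathrm{MSE}=n^{-1}Ett^\top$ and $EJ=nE\Delta_1\Delta_1^\top$. Their leading terms agree, and by the last display so do their cross terms. Thus
$$n(E\hat\theta_n-\theta_*)=Er,\qquad n^2(\mathrm{MSE}-EJ)=Err^\top-Er'r'^\top.\tag{C.1}$$

**Part (a).** Work on $\mathcal G$. Let $A$ be the average of $\nabla^2F_S$ on the segment from $\theta_*$ to $\hat\theta_n$. The first-order condition gives $At=\Sigma Z_n$. Hence $\|t\|\le C\|Z_n\|$, and
$$r=A^{-1}\Sigma\,\sqrt n(I-\Sigma^{-1}A)Z_n,\qquad\|r\|\le C(\|B_nZ_n\|+\|Z_n\|^2).\tag{C.2}$$

Similarly, $nA_j\Delta_j=-g_j(\hat\theta_n)$, where $A_j$ averages $\nabla^2F_S-H_j/n$ between $\hat\theta_{-j}$ and $\hat\theta_n$. It follows in turn that
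$$\|\Delta_j\|\le CW_j/n,\qquad\|A_j-\hat\Sigma\|_2\le CW_j/n,\qquad\|n\Delta_j-\hat\psi_j\|\le CW_j^2/n.\tag{C.3}$$
Consequently,
$$r'=\hat\Sigma^{-1}\Sigma\Big[-\sqrt n\,\Sigma^{-1}\{g_1(\hat\theta_n)-g_1(\theta_*)\}+\sqrt n(I-\Sigma^{-1}\hat\Sigma)\psi_1\Big]+O(W_1^2/\sqrt n),\tag{C.4}$$
and so
$$\|r'\|\le C\big(W_1\|Z^\circ\|+\|B^\circ\psi_1\|+W_1^2/\sqrt n\big).\tag{C.5}$$

By independence, $E\|Z_n\|^4\le C$ and $E\|B^\circ\psi_1\|^2\le E\|M_2\psi_1\|^2\le C$. The terms $M_i\psi_j$ with $i\ne j$ are orthogonal unless their index sets coincide. Therefore
$$E\|B_nZ_n\|^2\le2E\|M_1\psi_1\|^2+4E\|M_1\psi_2\|^2\le C.$$
Hence $E\|t\|^2+E\|r\|^2+E\|r'\|^2\le C$. By (C.3), $\|J-\mathrm{mse}\|_*\le Cn^{-3}\sum_jW_j^3$ on $\mathcal G$. Here the safeguard on $\mathrm{mse}$ is inactive, because $n^{-2}\sum_jW_j^2\le C\tau/n$. Now (C.1) proves (a).

**The two biases in Gaussian form.** Assume from now on that $d\le\log n$. Call $X$ *small* if, for some absolute $\delta>0$,
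$$P(\|X\|>n^{-\delta})\le n^{-\delta}\quad\text{for }n\ge n_0(K).$$
Write $X\approx Y$ if $X-Y$ is small. Call $X$ *tame* if $E\|X\|\le C(\log n)^C$. Sums of small variables are small, and a small variable times a tame one is small. If $X$ is small and $\|X\|^p$ is tame for an absolute $p>1$, then Hölder's inequality gives $E\|X\|\le n^{-\delta}$ for a smaller absolute $\delta$. Variables with hats, other than $\hat\theta_n$, are set to zero off $\mathcal G$.

Let $\rho=\rho_F$. Before the cutoff is applied, it is $O(\|z\|^2)$ and has a $C$-Lipschitz derivative vanishing at zero. The cutoff preserves these properties. The same is true of $\hat\rho=\rho_{F_S}$ on $\mathcal G$. With $U$ as in Lemma 2, for $\|y\|\le n^{1/4}/2$,
$$\sqrt n\{I-\Sigma^{-1}\nabla^2F_S(\theta_*+y/\sqrt n)\}=B_n+\nabla\rho(y)-\Sigma^{-1}U(y).\tag{C.6}$$

Lemma 3 gives $(Z,B)\sim N(0,\Gamma)$, independent of the first draw, with $(Z_n,B_n)\approx(Z^\circ,B^\circ)\approx(Z,B)$. Also $t\approx Z$, $A\approx\hat\Sigma\approx\Sigma$, and $P(\|t\|>n^{1/5})\le Cn^{-2/5}$. Taylor's formula gives
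$$-\sqrt n\,\Sigma^{-1}\{g_1(\hat\theta_n)-g_1(\theta_*)\}=(M_1-I)t+O(W_1\|t\|^2/\sqrt n).$$
Substituting this and (C.6) in (C.2) and (C.4), we obtain
$$r\approx BZ+\int_0^1\nabla\rho(xZ)Z\,dx=R_0,\qquad r'\approx M_1Z+B\psi_1+\nabla\rho(Z)\psi_1-Z.$$
The last expression has second moment $E\|R'_0\|^2+E\|Z\|^2$, because $\zeta_1$ is centered with covariance $\Gamma$.

Since $EW_1^6\le C\tau^2\le Cn^2$, Rosenthal's inequality shows that $\|(Z_n,B_n)\|^6$ and $\|(Z^\circ,B^\circ)\|^6$ are tame. Also $EW_1^5\le C\tau\le Cn^{5/4}$. By (C.2) and (C.5), $\|r\|^{5/2}$ and $\|r'\|^{5/2}$ are tame, as are the same powers of their approximations. We may therefore take expectations in (C.1):
$$\big(n(E\hat\theta_n-\theta_*),\ n^2(v-E\operatorname{tr}J)\big)=\Phi(0)+O(n^{-\delta}),\tag{C.7}$$
where $\Phi=\Phi(\cdot;\rho,\Gamma)$.

**Estimating $\Phi$.** On $\mathcal G$, for $\|y\|,\|t\|\le n^{1/5}$, equation (C.6) gives
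$$\nabla\hat\rho(y)=\hat\Sigma^{-1}\Sigma\{\nabla\rho(t+y)-\nabla\rho(t)\}-\hat\Sigma^{-1}\{U(t+y)-U(t)\}.$$
For larger $y$, both $\nabla\hat\rho(y)$ and $\nabla\rho(t+y)-\nabla\rho(t)$ have spectral norm at most $C\|y\|\le Cn^{-1/5}\|y\|^2$. Hence
$$\sup_y\frac{\|\nabla\hat\rho(y)-\nabla\rho(t+y)+\nabla\rho(t)\|_2}{1+\|y\|^2}\quad\text{is small.}\tag{C.8}$$

On $\mathcal G$ we have $\|\hat\zeta_j-\zeta_j\|\le C\sqrt d\,W_jn^{-1/9}$. The empirical second-moment matrix of the $\zeta_j$ is within $Cd/\sqrt n$ of $\Gamma$ in $L^2$. So $\hat\Gamma\approx\Gamma$. The inequality $\|S^{1/2}-T^{1/2}\|_2\le\|S-T\|_2^{1/2}$ for $S,T\succeq0$ now gives $\hat\Gamma^{1/2}\approx\Gamma^{1/2}$ and $\hat V^{1/2}\approx V^{1/2}$.

The variables $R_u$ and $R'_u$ depend on $\rho$ only through the differences $\nabla\rho(u+y)-\nabla\rho(u)$; see (D.1). By (C.8), Lemma 4(i) and $t\approx Z$, the variable
$$\Xi=\sup_z\frac{\|\Phi(\hat V^{1/2}z;\hat\rho,\hat\Gamma)-\Phi(Z+V^{1/2}z)\|}{1+\|z\|^2}$$
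is small. It is at most $C(1+\operatorname{tr}\hat\Gamma+\operatorname{tr}\Gamma)^2$. Moreover,
$$\operatorname{tr}\hat\Gamma\le\frac{Cd}n\sum_jW_j^2,\qquad E\Big(\frac1n\sum_jW_j^2\Big)^3\le C(1+n^{-2}EW_1^6)\le C.\tag{C.9}$$
So $\Xi^{3/2}$ is tame, and $E\Xi\le n^{-\delta}$.

**Part (b).** The exponent $\delta$ does not depend on $w$. Choose $\varepsilon_0\le1$ so that $C_2\varepsilon_0\le\min\{\delta/2,1/16\}$, with $C_2$ from Lemma 5. Since $Z\sim N(0,V)$, that lemma gives
$$E[(\alpha^\sharp,q^\sharp)1_{\mathcal G}]=\int\Phi(V^{1/2}u)\kappa(u)\,du+O(n^{-\delta/2}).$$
The density $\kappa$ is even and $\operatorname{tr}V\le C$. By Lemma 4(ii),
$$E[(\alpha^\sharp,q^\sharp)1_{\mathcal G}]=\Phi(0)+O(d/\log n).\tag{C.10}$$

It remains to check that the projections are inactive on $\mathcal G$. There $\operatorname{tr}\hat\Gamma\le Cd\tau$ and $\operatorname{tr}J\le C\tau/n$. The relation $nA_j\Delta_j=-g_j(\hat\theta_n)$ gives $\operatorname{tr}\hat V\le Cn\operatorname{tr}J$. Lemmas 4(i) and 5 then give
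$$\|\alpha^\sharp\|/n\le Cdn^{-1/16},\qquad|q^\sharp|/n^2\le Cdn^{-1/16}\operatorname{tr}J.$$
So neither projection acts when $n$ is large. Equations (C.7) and (C.10) now prove both bias bounds. Finally, (C.9) gives $E\|\theta^\sharp-\hat\theta_n\|^2\le Cd^2n^{-15/8}\le Cn^{-3/2}$. ∎

## Appendix D. Lemmas

**Lemma 1.** *Let $1\le k\le n$. Let $T$ be a vector-valued randomized function of $n$ independent draws from $P_\mu$, with $E_\mu\|T\|\le\Lambda$ whenever $\|\mu\|_\infty\le1/m$. Then $p(\mu)=E_\mu T$ is a polynomial of degree at most $n$. On $\|\mu\|_\infty\le\sqrt{k/n}/(16m)$, it is within $\Lambda4^{-k}$ of its Taylor polynomial of degree $k$ at zero.*

*Proof.* We have $p(z\mu)=E_0[T\prod_j(1+y_j)]$, where $y_j=zm\mu^\top X_j$. For complex $|z|\le8$, we have $|y_j|\le\frac12\sqrt{k/n}\le\frac12$. Therefore
$$|1+y_j|\le(1+\operatorname{Re}y_j)\sqrt{1+4|y_j|^2}\le(1+\operatorname{Re}y_j)e^{k/(2n)}.$$
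It follows that $\|p(z\mu)\|\le e^{k/2}E_{(\operatorname{Re}z)\mu}\|T\|\le\Lambda e^{k/2}$. By Cauchy's estimate, the terms of degree above $k$ sum to at most $\Lambda e^{k/2}\sum_{l>k}8^{-l}\le\Lambda4^{-k}$ at $z=1$. ∎

The remaining lemmas use the notation and the conditioned law of Appendix C.

**Lemma 2.** *For $d\le n$, there is an event $\mathcal G$ with $P(\mathcal G^c)\le\exp(-cn^{1/72})$ on which the following hold.*

*(i) $n^{-1}\sum_jW_j\le C$, and $\|\nabla F_S(\theta_*)\|$ and $\|\nabla^2F_S(\theta_*)-\Sigma\|_2$ are at most $n^{-1/9}$.*

*(ii) $\nabla^2F_S$ and every $\nabla^2F_S-H_j/n$ are at least $cI$ on a ball of radius $c$ about $\theta_*$. The points $\hat\theta_n$ and $\hat\theta_{-j}$ lie within $Cn^{-1/9}$ of $\theta_*$ and solve their first-order equations.*

*(iii) If $d\le\log n$, the process*
$$U(y)=\sqrt n\{\nabla^2(F_S-F)(\theta_*+y/\sqrt n)-\nabla^2(F_S-F)(\theta_*)\}$$
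*satisfies $\|U(y)\|_2\le n^{-1/9}(1+\|y\|)$ for all $\|y\|\le n^{1/4}$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered matrices $Y_j$ with at most $d$ rows and columns, $\|Y_j\|_2\le b$ and $E\|Y_j\|_2^2\le\sigma^2$, it gives
$$P\Big(\Big\|\frac1n\sum_jY_j\Big\|_2>x\Big)\le2d\exp\Big(-\frac{nx^2}{2\sigma^2+2bx/3}\Big).$$
Taking $b=C\tau$, $\sigma^2=C$ and $x=n^{-1/9}$ proves (i).

Deleting one draw changes the gradient and Hessian by at most $\tau/n$. Under (i), the Hessians are $C$-Lipschitz, which gives the curvature bound. The outward derivative on the boundary of the ball is then positive. By convexity all minimizers lie inside the ball, and strong convexity proves the rest of (ii).

For (iii), $U(y)/\|y\|$ is an average of independent centered matrices of norm at most $W_j+EW_j$. Apply the inequality on a $1/n$-net with at most $(3n^{5/4})^d=\exp(O(\log^2n))$ points. Extend from the net using the fact that $U$ is $C$-Lipschitz under (i). ∎

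**Lemma 3.** *There is $(Z,B)\sim N(0,\Gamma)$, independent of the first draw, with $E\|(Z^\circ,B^\circ)-(Z,B)\|\le Cd^{3/2}n^{-1/6}$.*

*Proof.* Convolve a 1-Lipschitz function on $\mathbb R^{d+d^2}$ with $N(0,\eta^2I)$. This changes it by at most $Cd\eta$, and the third derivative of the result has operator norm at most $C\eta^{-2}$. Since $E\|\zeta_j\|^3\le Cd^{3/2}$, replacing the summands one at a time by Gaussians costs at most $Cd^{3/2}\eta^{-2}n^{-1/2}$. Adding the missing $n$th Gaussian summand costs $C\sqrt{d/n}$. Take $\eta=n^{-1/6}$ and apply Kantorovich–Rubinstein duality. ∎

**Lemma 4.** *Suppose $\rho(0)=0$, $\nabla\rho(0)=0$, and $\nabla\rho$ is $C$-Lipschitz in spectral norm. Let $V$ be the first diagonal block of $\Gamma$.*

*(i) For every $\Gamma$ and $u$, we have $\|\alpha(u)\|\le C\operatorname{tr}\Gamma$ and $|q(u)|\le C(1+\operatorname{tr}\Gamma)\operatorname{tr}V$. The function $\Phi$ is locally Lipschitz in $(u,\Gamma^{1/2})$, with constant bounded by a polynomial in $d$ and $\operatorname{tr}\Gamma$.*

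*(ii) For the covariance $\Gamma$ of $\zeta_1$,*
$$\|\Phi(u)+\Phi(-u)-2\Phi(0)\|\le C\|u\|^2.$$

*Proof.* We have
$$R_u=BZ+\int_0^1\{\nabla\rho(u+xZ)-\nabla\rho(u)\}Z\,dx.\tag{D.1}$$
Thus $\|R_u\|\le\|BZ\|+C\|Z\|^2$ and $\|R'_u\|\le\|B'Z\|+\|BZ'\|+C\|Z\|\|Z'\|$. Both variables are locally Lipschitz in $u$ and the Gaussian arguments, with constants linear in the norm of those arguments. Gaussian moment bounds prove (i).

For (ii), mollification lets us assume that $\rho$ is smooth. Write $X=(Z,B)$ and $X'=(Z',B')$. For vector-valued functions of $X$, put $\partial f=Df(X)X'$ and
$$\mathcal B(f,g)=Ef^\top g-E(\partial f)^\top\partial g.$$
Gaussian integration by parts gives
$$\mathcal B(f,g)=E(f+\mathcal Lf)^\top g,\qquad\mathcal Lf=E_{X'}D^2f(X)[X',X']-Df(X)X.$$
In particular, $\mathcal B$ vanishes when either argument is linear. Therefore $q(u)=\mathcal B(f_u,f_u)-\operatorname{tr}V$, where $f_u=BZ+\rho(u+Z)-\rho(u)$.

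Let $\delta_u=f_u-f_0$. The Lipschitz condition gives
$$\|\delta_u\|\le C\|u\|\|Z\|,\qquad\|\partial\delta_u\|\le C\|u\|\|Z'\|,\qquad\|\delta_u+\delta_{-u}\|\le C\|u\|^2.$$
The second difference of $\alpha$ is $E(\delta_u+\delta_{-u})=O(\|u\|^2)$. The second difference of $q$ is
$$2E(f_0+\mathcal Lf_0)^\top(\delta_u+\delta_{-u})+\mathcal B(\delta_u,\delta_u)+\mathcal B(\delta_{-u},\delta_{-u}).$$
The last two terms are $O(\|u\|^2)$, since $\operatorname{tr}V\le C$. For the first,
$$\|f_0+\mathcal Lf_0\|\le2\|EBZ\|+\|BZ\|+C(1+\|Z\|^2).$$
Isserlis' formula gives
$$E\|BZ\|^2\le\|EM_1\psi_1\|^2+2E\|M_1\psi_2\|^2\le C.$$
So the first term is also $O(\|u\|^2)$. ∎

**Lemma 5.** *The convolution of $w$ with the standard Gaussian density is $\kappa(u)=\prod_ls\kappa_0(su_l)$, an even density with covariance at most $Cs^{-2}I$. For an absolute constant $C_2$,*
$$\int(1+\|z\|^2)|w(z)|\,dz\le n^{C_2\varepsilon_0}.$$

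*Proof.* The first statement follows by taking Fourier transforms. By Cauchy–Schwarz and Plancherel, $\int(1+x^2)|w_1(x)|\,dx$ is at most a constant times the Sobolev $H^3$ norm of $\varphi_0(\xi/s)e^{\xi^2/2}$. Since $s\ge1$, this is at most $Cs^{7/2}e^{s^2/2}\le e^{C_2s^2}$. Now use $1+\|z\|^2\le\prod_l(1+z_l^2)$ and $ds^2=\varepsilon_0\log n$. ∎
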